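# Fast Private Multi-Factor ANOVA Needs Order 1/ε Times More Data in the Worst Case, Unless Clique Is Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-way analysis of variance (ANOVA) can be made differentially private by adding noise to two sums of squares. For general designs, the standard fast method splits the data into about $1/\epsilon$ parts, and so needs about $1/\epsilon$ times as much data. We prove that this overhead is optimal up to a constant in the worst case over designs, assuming that $k$-clique cannot be solved in randomized polynomial time of degree independent of $k$. The result covers two textbook tests with normal errors: a treatment effect adjusted for three blocking factors, and additivity in a three-way layout. For each $c$ there is a $\kappa>0$ such that every valid $\epsilon$-differentially private test running in time $O(n^c)$ has power below 0.2 on some experiment, even with up to $\kappa/\epsilon$ replicates. A private test running in time $n^{O(1/\epsilon)}$ has power 0.99 on a single replicate of that experiment. The hard designs are large and very unbalanced, and $\kappa$ is small, so the bound concerns small $\epsilon$.

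**Index Terms:** differential privacy, hypothesis testing, ANOVA, computational complexity

## I. Introduction

A researcher who is asked to use a private statistical test wants to know how many more observations it will take. Differential privacy [1] makes this question precise. Its answer may depend on how much computation the test is allowed, as well as on the privacy parameter $\epsilon$.

Campbell, Bray, Ritz and Groce [2] gave the first differentially private one-way ANOVA. They showed that, for bounded responses, one row changes each sum of squares by at most a constant, however unbalanced the groups are. More powerful one-way tests followed [3], [4]. Many studies, however, involve several factors. The general-purpose method for these is subsample-and-aggregate [5], which runs the classical test on about $1/\epsilon$ disjoint parts of the data and takes a noisy vote [6]–[8]. Brown et al. [9] note that earlier private tests for the regression problems they study lose either this factor of $1/\epsilon$ or a factor growing with the dimension. One might hope to remove the loss by exploiting the structure of ANOVA, as [2] does for one factor.

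In this paper we show that this is impossible for general designs with three blocking factors, under a standard worst-case assumption about finding cliques. We consider *resilient* experiments, in which the effect remains clearly visible after any $\lceil 10/\epsilon\rceil$ rows are deleted. The table shows how many replicates a test needs in order to have high power on every such experiment.

| Test | Running time | Replicates |
|---|---|---|
| Classical $F$ test | $O(n^3)$ | 1 suffices |
| Private, by exhaustive search | $n^{O(1/\epsilon)}$ | 1 suffices |
| Private, by splitting | $O(n^3)$ | $\lceil 50/\epsilon\rceil$ suffice |
| **Every valid private test** | $O(n^c)$ | **more than $\kappa(c)/\epsilon$ needed** |

The last line is our main result (Theorem 6), and it is the only line that uses the assumption. It holds even when the design is public and the constant in the running time depends arbitrarily on $\epsilon$.

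Our second result treats rows sampled independently from a population (Theorem 10). Under the same assumption, and for arbitrarily small $\epsilon$, the lower bound holds there with the loss of one factor of $\log(1/\epsilon)$.

The closest earlier lower bounds count the queries made by a private algorithm that treats a statistic as a black box [9]–[11]. They do not constrain an algorithm designed for ANOVA. Georgiev and Hopkins [12] derive computational barriers from the robustness of private algorithms that succeed with very high probability, and [13], [14] give evidence of such barriers in regression estimation. We also use the link with robustness. To our knowledge, no earlier result determines the order of the computational cost of privacy for a classical $F$ test at ordinary significance and power.

## II. Background

We review the facts we need about privacy and ANOVA, and then state our computational assumption. Throughout, $0<\epsilon\le1$.

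### A. Differential Privacy

Two databases with $n$ rows are *neighboring* if they differ in one row.

**Definition 1 (Differential privacy).** A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if, for all neighboring $D,D'$ and all events $S$,
$$\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta .$$
When $\delta=0$ it is $\epsilon$-differentially private.

The *sensitivity* of a real function is the largest change in its value between neighboring databases. We write $\mathrm{Lap}(1/\epsilon)$ for the distribution with density $\frac\epsilon2e^{-\epsilon|x|}$.

**Theorem 1 (Laplace mechanism [1]).** *If $f$ has sensitivity at most 1 and $Z\sim\mathrm{Lap}(1/\epsilon)$, then $f(D)+Z$, and any function of it, is $\epsilon$-differentially private.*

### B. ANOVA Testing

Each row holds a *cell*, which lists the levels of its factors, and a real response. The list of cells is the *design*. Responses are independent and normal, with mean vector $\mu$ and unknown common variance $\sigma^2$. An *experiment* consists of a design, $\mu$ and $\sigma$. Taking $R$ *replicates* means repeating the design and the means $R$ times, with independent errors.

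Every row has levels $i_1,i_2,i_3$ of three factors. The null hypothesis is that its mean equals
$$f_1(i_1)+f_2(i_2)+f_3(i_3) \tag{1}$$
for some unknown $f_1,f_2,f_3$. All our theorems hold for each of the following two problems.

- **Treatment test.** The cell also contains a treatment indicator $d\in\{0,1\}$, and the alternative adds a term $\gamma d$ to (1).
- **Additivity test.** There are only the three factors, and the alternative allows each cell its own mean.

Let $V_0\subseteq V_1\subseteq\mathbb R^n$ be the spaces of mean vectors under the null and the full model, with orthogonal projections $\Pi_0,\Pi_1$. Put $q=\dim V_1-\dim V_0$ and $r=n-\dim V_1$. For a response vector $y$,
$$\mathrm{SSA}=\|(\Pi_1-\Pi_0)y\|^2,\qquad \mathrm{SSE}=\|y-\Pi_1y\|^2,\qquad F=\frac{\mathrm{SSA}/q}{\mathrm{SSE}/r}.$$
We write $p(D)$ for the classical $p$-value, taken to be 1 if $F$ is undefined. We have $\mathrm{SSE}/\sigma^2\sim\chi^2_r$ and $\mathrm{SSA}/\sigma^2\sim\chi^2_q(\lambda)$, where the noncentrality is $\lambda=\mathrm{dist}(\mu,V_0)^2/\sigma^2$.

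**Theorem 2 ([15, Lemma 8.1]).** *If $X\sim\chi^2_q(\lambda)$ with $\lambda\ge0$, and $\ell>0$, then each of the inequalities*
$$-2\sqrt{(q+2\lambda)\ell}\ \le\ X-q-\lambda\ \le\ 2\sqrt{(q+2\lambda)\ell}+2\ell$$
*fails with probability at most $e^{-\ell}$.*

A test is *valid* if it rejects with probability at most 0.05 on every null experiment. Its *power* on an experiment is its probability of rejecting.

No valid private test can detect an effect that rests on far fewer than $1/\epsilon$ rows (Theorem 7). We therefore ask for power only when the effect survives deletions. Let $\lambda_t$ be the smallest noncentrality that can be reached by deleting at most $t$ rows.

**Definition 2 (Resilience).** Put $t=\lceil10/\epsilon\rceil$ and $\ell=2t\ln(n+1)$. An experiment is *$\epsilon$-resilient* if
$$r\ge\max(q,32\ell)\qquad\text{and}\qquad\lambda_t\ge50\big(\sqrt{q\ell}+\ell\big).$$

### C. Running Time

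**Assumption 1.** For every $c$ there is a $k$ such that no randomized algorithm with running time $O(N^c)$ decides, with error probability at most $1/3$, whether an $N$-vertex graph has a $k$-clique.

This is a randomized form of the conjecture $\mathrm{FPT}\ne\mathrm{W}[1]$, with a separate algorithm allowed for each $k$ [16].

For our algorithms we count arithmetic operations, charging one step to draw a random variate or evaluate a distribution function. Our lower bound only runs the given test on simulated normal data. It therefore holds in this model or for Turing machines, provided Assumption 1 is made in the same model. A Turing machine reads finitely many digits of each response, and those digits can be simulated in polynomial time with total variation error at most 0.001.

## III. Our Algorithms

The two algorithms here are benchmarks for the lower bound, and both use known techniques. The first adapts the deletion-based mechanisms of [10], [17] to the $F$ test.

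Put $t=\lceil10/\epsilon\rceil$ and $\theta=e^{-\epsilon t}(n+1)^{-t}$. Write $D_{-S}$ for $D$ with the rows in $S$ deleted. Call a set $S$ of at most $t$ rows *sufficient* if $p(D_{-S'})\ge\theta$ for every $S'\supseteq S$ with $|S'|\le t$. Let $s(D)$ be the smallest size of a sufficient set, or $t+1$ if there is none.

**Theorem 3.** *The function $s$ has sensitivity at most 1.*

*Proof.* Let $D$ and $D'$ differ in row $i$. If $s(D)\ge t$, then $s(D')\le t+1\le s(D)+1$. Otherwise, take a smallest sufficient set $S$ for $D$. The two databases agree after any superset of $S\cup\{i\}$ is deleted, so $S\cup\{i\}$ is sufficient for $D'$. Hence $s(D')\le s(D)+1$ in this case too. ∎

> **Algorithm 1: Private ANOVA by exhaustive search**
>
> **Input:** database $D$, parameter $\epsilon$.
> 1. Compute $\hat s=s(D)+Z$, where $Z\sim\mathrm{Lap}(1/\epsilon)$.
> 2. Compute $\hat p=\min\{1,\ e^{-\epsilon t}+\Psi(\hat s)\}$, where $\Psi$ is the upper tail function of $\mathrm{Lap}(1/\epsilon)$.
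>
> **Output:** $\hat p$. Reject if $\hat p\le0.05$.

> **Algorithm 2: Private ANOVA by splitting [5]–[8]**
>
> **Input:** database $D$, parameter $\epsilon$.
> 1. Cut $D$ into $R=\lceil50/\epsilon\rceil$ consecutive parts of equal size, discarding any remainder.
> 2. Let $C$ be the number of parts with classical $p$-value at most 0.05.
>
> **Output:** reject if $C+Z\ge R/2$, where $Z\sim\mathrm{Lap}(1/\epsilon)$.

The count $C$ has sensitivity at most 1, so both algorithms are $\epsilon$-differentially private by Theorems 1 and 3. There are at most $(n+1)^t$ sets of at most $t$ rows, so Algorithm 1 takes time $n^{O(1/\epsilon)}$. Algorithm 2 takes time $O(n^3)$.

### A. Validity of the $p$-values

**Theorem 4.** *Under the null hypothesis, $\Pr[\hat p\le\alpha]\le\alpha$ for every $\alpha\in[0,1]$. Both algorithms are valid.*

*Proof.* Each $p(D_{-S})$ is a valid $p$-value, so a union bound gives
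$$\Pr[s(D)>0]\le(n+1)^t\theta=e^{-\epsilon t}.$$
If $\alpha<e^{-\epsilon t}$, then $\hat p\le\alpha$ is impossible. If $e^{-\epsilon t}\le\alpha<1$, then, since $\Psi(Z)$ is uniform,
$$\Pr[\hat p\le\alpha]\le e^{-\epsilon t}+\Pr[\Psi(Z)\le\alpha-e^{-\epsilon t}]=\alpha .$$

In Algorithm 2 the parts are independent. Hoeffding's inequality gives $\Pr[C\ge R/4]\le e^{-0.08R}\le e^{-4}$, and $\Pr[Z\ge R/4]\le e^{-12}$. The sum is below 0.02. ∎

## IV. Results

We first establish the power of the two benchmarks.

**Theorem 5.** *On an $\epsilon$-resilient experiment, the classical $F$ test and Algorithm 1 have power at least 0.99. Algorithm 2 has power at least 0.98 on $\lceil50/\epsilon\rceil$ replicates.*

*Proof.* Delete a fixed set $S$ of at most $t$ rows, and let $q',r',\lambda'$ describe what remains. Then $\lambda'\ge\lambda_t>0$, $1\le q'\le q$, and $r'\ge r-t\ge r/2$. Put $g=\sqrt{q\ell}$ and $\eta=\sqrt{\ell/r'}$. Resilience gives $\eta\le1/4$ and $\eta q'\le\sqrt2\,g$.

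Apply Theorem 2 to both sums of squares under the null. It shows that $p(D_{-S})\le2e^{-\ell}$ whenever
$$q'F>\frac{q'+2g+2\ell}{1-2\eta}. \tag{2}$$
Now apply it under the given experiment, using $2\sqrt{2\lambda'\ell}\le\lambda'/2+4\ell$. With probability at least $1-2e^{-\ell}$,
$$q'F\ge\frac{q'+\lambda'/2-2g-4\ell}{1+3\eta}. \tag{3}$$
We have $(1+3\eta)/(1-2\eta)\le1+10\eta$, and
$$(1+10\eta)(q'+2g+2\ell)\le q'+22g+7\ell .$$
Since $\lambda'/2\ge25(g+\ell)$, inequality (3) implies (2).

Also $2e^{-\ell}=2(n+1)^{-2t}<\theta$. By a union bound, with probability at least $1-e^{-10}$ every $p(D_{-S})$ with $|S|\le t$ is below $\theta$. In that event the classical test rejects and $s(D)=t+1$. With probability $1-e^{-5}/2$ we also have $Z\ge-5/\epsilon$, and then $\hat p\le e^{-10}+e^{-5}/2<0.05$.

In Algorithm 2 each part rejects independently with probability at least 0.95. As in Theorem 4, $\Pr[C\le3R/4]+\Pr[Z\le-R/4]<0.02$. ∎

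Our main theorem says that no test of fixed polynomial degree improves on Algorithm 2 by more than a constant factor.

**Theorem 6 (Main theorem).** *Suppose Assumption 1 holds. For every $c\ge1$ there is a $\kappa>0$ with the following property. Let $0\le\delta\le\epsilon\le1$, and let $\mathcal A$ be a valid $(\epsilon,\delta)$-differentially private test with running time $O(n^c)$, where the implied constant may depend on $\epsilon$. Then there are infinitely many $\epsilon$-resilient experiments on which $\mathcal A$ has power below 0.2 for every number of replicates $R\le\kappa/\epsilon$.*

To prove it, we turn a graph into an experiment. If the graph has no $k$-clique, the experiment is resilient. If it has one, the blocking factors explain the apparent effect on all but a few rows, whose number depends only on $k$. The following standard coupling argument shows that a private test then has little power.

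**Theorem 7.** *Suppose that changing the means of $j$ rows turns an experiment into a null experiment. Then every valid $(\epsilon,\delta)$-differentially private test with $\delta\le\epsilon$ has power at most $0.05+2\epsilon j$ on it.*

*Proof.* By Definition 1, the rejection probabilities on neighboring databases differ by at most $1-e^{-\epsilon}+\delta\le2\epsilon$. Generate both experiments from the same normal errors. The resulting databases differ in at most $j$ rows. ∎

### A. From Graphs to Linear Equations

Fix $k\ge3$. Let $G$ be a simple graph on $[N]=\{1,\dots,N\}$ with at least one edge. From here on, $N$ is sufficiently large in terms of $k$. Put
$$M=16k^3,\qquad K=\binom k2M^{k-2},\qquad T=\lceil N^{1/k}\rceil,\qquad P=N^5 .$$

Sparse solutions of linear systems over finite fields are known to be W[1]-hard to approximate within any constant factor [18], [19]. In those reductions the sparsity grows with the factor. We need a real system in which the sparsity $K$ stays fixed as the factor grows, and which tolerates errors in the equations, so we construct one. Short fingerprints are used in a related way in [19]. The use of expansion to control cancellation in the $\ell_1$ norm comes from [20].

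**Theorem 8.** *In randomized time polynomial in $P$, one can construct a $\{0,\pm1\}$ matrix $H$ with at most $P$ rows and at most $P$ columns such that the following hold, where $\mathbf d=(1,0,\dots,0)^{\mathsf T}$.*

1. *If $G$ has a $k$-clique, then $Hz=\mathbf d$ for some $\{0,1\}$ vector $z$ with $K$ ones.*
2. *If it has none, then with probability at least 0.99 every real vector $z$ with at most $T$ nonzero entries satisfies $\|Hz-\mathbf d\|_1\ge1$.*

*Proof.* **Fingerprints.** Choose independent uniformly random functions $h_1,\dots,h_M:[N]\to[T^2]$. We claim that, with probability at least 0.99,
$$\sum_{b=1}^M|h_b(U)|\ge(M-2k)|U|\qquad\text{for all }U\subseteq[N]\text{ with }|U|\le T. \tag{4}$$
Fix $U$ of size $j\le T$ and reveal the $Mj$ values $h_b(x)$, $x\in U$, one at a time. Each repeats an earlier value of the same function with conditional probability at most $1/T$. So the probability of at least $2kj$ repeats is at most
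$$2^{Mj}T^{-2kj}\le2^{Mj}N^{-2j}.$$
There are at most $N^j$ sets of size $j$, and $\sum_{j\ge1}(2^M/N)^j\le0.01$. This proves the claim.

**Variables.** A *view* is a pair $(a,v)\in[M]^k\times[T^2]^k$. It is meant to say that the $i$th vertex of a clique has fingerprint $v_i$ under $h_{a_i}$. For a pair $e=\{i,j\}\subseteq[k]$ with $i<j$, let $a_{-e}$ and $v_{-e}$ omit coordinates $i$ and $j$. We introduce a variable
$$z[e,a_{-e},v_{-e},x,x']$$
for each $e$, each $a_{-e}$ and $v_{-e}$, and each ordered pair $(x,x')$ of adjacent vertices.

A view determines an $N\times N$ table $\tau_e$ for each $e=\{i,j\}$. Its entry at $(x,x')$ is the variable above if $x$ and $x'$ are adjacent, $h_{a_i}(x)=v_i$ and $h_{a_j}(x')=v_j$. All other entries are zero. Call the vector of row sums its *$i$-margin*, and the vector of column sums its *$j$-margin*.

**Equations.** The first equation says that the variables with $e=\{1,2\}$ and $a_{-e}=(1,\dots,1)$ sum to 1. The remaining *margin equations* say that, in every view, $\tau_e$ and $\tau_{e'}$ have the same $i$-margin whenever $e\cap e'=\{i\}$.

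Since $T^{2k}\le4^kN^2$, there are $O_k(N^4)$ variables and $O_k(N^3)$ equations. Both counts are at most $P$.

**Part 1.** Let $x_1,\dots,x_k$ be a clique. Set a variable with $e=\{i,j\}$ to 1 if $(x,x')=(x_i,x_j)$ and $v_l=h_{a_l}(x_l)$ for all $l\notin e$. Set all others to 0. There are $K$ ones, and the first equation holds.

In a view where $v_l=h_{a_l}(x_l)$ for all $l$, each table is the indicator of $(x_i,x_j)$. In any other view, all tables vanish. So the margin equations hold.

**Part 2.** Assume (4), and let $z$ have at most $T$ nonzero entries. In a given view, let $m_e$ be the largest absolute entry of $\tau_e$. Put
$$w_e=\|\tau_e\|_1-m_e,\qquad W=\sum_ew_e,$$
where $\|\tau_e\|_1$ is the sum of the absolute entries. Each variable appears in exactly $M^2$ views, one for each choice of $a_i$ and $a_j$. Hence
$$\sum_{\text{views}}\sum_e\|\tau_e\|_1=M^2\|z\|_1. \tag{5}$$

We first show that the largest entries carry most of this mass. Fix $e$, $a_{-e}$ and $v_{-e}$. For $\beta>0$, let $L_\beta$ be the set of pairs $(x,x')$ whose variable exceeds $\beta$ in absolute value. Then $|L_\beta|\le T$, and
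$$\sum_{a_i,a_j,v_i,v_j}m_e=\int_0^\infty\sum_{b,b'}\big|\{(h_b(x),h_{b'}(x')):(x,x')\in L_\beta\}\big|\,d\beta .$$
Apply (4) to the second coordinate, separately for each value of the first. Then, for each $b'$, apply it to the first coordinate, separately for each value of the hashed second coordinate. This shows that the integrand is at least $(M-2k)^2|L_\beta|$.

Integrating and summing gives $\sum_{\text{views}}\sum_em_e\ge(M-2k)^2\|z\|_1$. Together with (5), this yields
$$\sum_{\text{views}}W\le4kM\|z\|_1=\frac{M^2\|z\|_1}{4k^2}. \tag{6}$$

Next we use the absence of a clique. Fix a view, and let $\Delta$ be the total absolute error in its margin equations. For each $e$, choose an adjacent pair at which $|\tau_e|$ equals $m_e$. Any adjacent pair will do if the table vanishes. In this way $e=\{i,j\}$ nominates one vertex for position $i$ and one for position $j$.

The $i$-margin of $\tau_e$ is within $w_e$, in $\ell_1$ distance, of a vector whose only entry is $\pm m_e$ at the nominated vertex. So whenever $e\cap e'=\{i\}$,
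$$|m_e-m_{e'}|\le W+\Delta .$$
If $e$ and $e'$ nominate different vertices for $i$, then even $m_e+m_{e'}\le W+\Delta$.

Some two intersecting pairs must disagree in this way, since otherwise the nominees would form a $k$-clique. Any pair can be reached from any other in at most two steps through intersecting pairs. Hence $m_e\le3(W+\Delta)$ for every $e$, and
$$\sum_e\|\tau_e\|_1\le3\binom k2(W+\Delta)+W\le2k^2(W+\Delta).$$

Sum this over all views. By (5) and (6),
$$M^2\|z\|_1\le\tfrac12M^2\|z\|_1+2k^2\sum_{\text{views}}\Delta .$$
Since $M^2\ge4k^2$, the margin equations have total error at least $\|z\|_1$. The first equation has error at least $1-\|z\|_1$. The total error is therefore at least 1. ∎

### B. From Linear Equations to Experiments

We now express this system using only three additive factors. Breaking equations into three-term equations is a standard step. We also need to control the effect of deleted rows and approximate fits.

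**Theorem 9.** *From $H$ one can construct, in time polynomial in $P$, an experiment $E_G$ with $\sigma=1$, all means in $\{0,1\}$, and $n_0$ rows, where $P^7\le n_0\le P^{10}$. It has the following properties.*

1. *If $G$ has a $k$-clique, changing the means of $3K$ rows turns $E_G$ into a null experiment.*
2. *If the conclusion of Theorem 8(2) holds, then $E_G$ is $\epsilon$-resilient for every $\epsilon\ge10/T$. So is any experiment with at most $P^{11}$ rows obtained by adding copies of rows of $E_G$.*

*Proof.* **Construction.** The three factors share one set of levels, which we call *symbols*. Begin with a symbol $o$ and one symbol $\zeta_j$ for each column of $H$. We list triples of symbols, each with a *target* in $\{0,1\}$. A triple $(u,u',u'')$ stands for the equation
$$\varphi(u)+\varphi(u')+\varphi(u'')=\text{target}$$
in an unknown real function $\varphi$.

The notation $\langle u,u'\rangle$ means that we create a fresh symbol $u''$, list $(u,u',u'')$ with target 0, and return $u''$. The new symbol thus represents $-\varphi(u)-\varphi(u')$. The list is built as follows.

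- List $(o,o,o)$ with target 0.
- For each row $i$ of $H$, start with $u=o$ and go through the nonzero entries. If $H_{ij}=1$, replace $u$ by $\langle\langle u,\zeta_j\rangle,o\rangle$. If $H_{ij}=-1$, replace $u$ by $\langle\langle u,o\rangle,\zeta_j\rangle$. At the end, list $(u,o,o)$ with target $\mathbf d_i$.
- For each column $j$, start with $u=\zeta_j$ and replace $u$ by $\langle u,u\rangle$ a total of $L=\lceil4\log_2P\rceil$ times. Call the result $\omega_j$, and list $(\omega_j,o,o)$ with target 0.

The triples $(\omega_j,o,o)$ are *light*, and all others are *heavy*. Each triple supplies three cells, namely its three cyclic rotations. Each rotation of a heavy triple receives $P^7$ rows, and each rotation of a light triple receives one row. The mean of a row is its target.

For the treatment test, the target is also the treatment indicator, so $\gamma=1$ and all block effects are zero. For the additivity test, note that only one triple has target 1, and no other triple is a rotation of it. The mean is therefore a function of the cell, as the model requires.

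There are at most $1+2P^2+P+PL\le3P^2$ heavy triples and at most $P$ light ones. So there are at most $12P^2$ cells, and $P^7\le n_0\le P^{10}$.

**Part 1.** Take $z$ from Theorem 8(1). Put $\varphi(o)=0$ and $\varphi(\zeta_j)=z_j$, and give each fresh symbol the value it represents. Every heavy equation holds, and $\varphi(\omega_j)=(-2)^Lz_j$. The null means given by $f_1=f_2=f_3=\varphi$ therefore equal the targets, except on the $3K$ rows of the light triples with $z_j=1$.

**Part 2.** Delete at most $T$ rows. Let $f_1,f_2,f_3$ be a least-squares fit of (1) to the remaining means. Its residual sum of squares $\Lambda$ is the remaining noncentrality. Put
$$\rho=\sqrt{2\Lambda/P^7},\qquad \varphi=(f_1+f_2+f_3)/3 .$$
The average fitted value over the three rotations of a triple $(u,u',u'')$ is $\varphi(u)+\varphi(u')+\varphi(u'')$.

Each heavy rotation keeps at least $P^7/2$ rows, all with the same residual. That residual is therefore at most $\rho$ in absolute value. So $\varphi$ satisfies every heavy equation to within $\rho$. In particular, $|\varphi(o)|\le\rho/3$.

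Put $z_j=\varphi(\zeta_j)$. Along a row of $H$, each nonzero entry adds an error of at most $7\rho/3$. The starting value and the final triple together add at most $2\rho$. Hence
$$|(Hz-\mathbf d)_i|\le3P\rho\qquad\text{for every }i. \tag{7}$$

For all but at most $T$ columns $j$, no row of the light triple was deleted. For such a column, $|\varphi(\omega_j)|\le\sqrt\Lambda+\rho$. Reading the doubling equations backwards halves the error at each step. Since $2^L\ge P^4$,
$$|z_j|\le2^{-L}\big(\sqrt\Lambda+\rho\big)+\rho\le2\rho .$$

Set these entries of $z$ to zero. The resulting vector $z'$ has at most $T$ nonzero entries. By (7), every entry of $Hz'-\mathbf d$ is at most $5P\rho$ in absolute value. Theorem 8(2) now gives $5P^2\rho\ge1$, that is, $\Lambda\ge P^3/50$. We have shown that
$$\lambda_T\ge P^3/50 .$$

Adding copies of rows cannot lower $\lambda_T$. In all the experiments under consideration, $\dim V_1$ is at most the number of cells, so $q\le12P^2$ and $r\ge P^7-12P^2$. If $\epsilon\ge10/T$, then $t\le T$ and $\ell\le2T\ln(P^{11}+1)\le P$. Both conditions of Definition 2 follow, since $P$ is large. ∎

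### C. Proof of the Main Theorem

Given $c$, use Assumption 1 to choose $k\ge3$ such that $k$-clique has no $O(N^{C_0c})$ algorithm. Here $C_0$ is an absolute constant, specified below. Put
$$\kappa=\frac1{120K}.$$

Suppose the theorem fails for a test $\mathcal A$. Then on all but finitely many $\epsilon$-resilient experiments, $\mathcal A$ has power at least 0.2 for some $R\le\kappa/\epsilon$.

Given a graph $G$, construct $E_G$. We may assume that $N$ is large enough that $\epsilon\ge10/T$ and that $E_G$ has more rows than each of the finitely many exceptions. Smaller graphs can be handled by exhaustive search. There are two cases.

- If $G$ has a $k$-clique, Theorems 7 and 9(1) bound the power on $R$ replicates by $0.05+6\epsilon KR$. This is at most 0.1 for every $R\le\kappa/\epsilon$.
- If $G$ has no $k$-clique, then $E_G$ is $\epsilon$-resilient with probability at least 0.99. In that event the power is at least 0.2 for some $R\le\kappa/\epsilon$.

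The means of $E_G$ are known without finding a clique, so we can simulate its data. For each $R\le\kappa/\epsilon$, run $\mathcal A$ on $O(\log N)$ simulated databases. With probability at least 0.99, this estimates all the powers to within 0.04. Report a clique exactly when every estimate is below 0.15. The answer is correct with probability at least 0.98.

Since $\kappa/\epsilon\le T\le N$, every simulated database has at most $N^{51}$ rows, and at most $N^{51}$ sizes are tried. The total time is thus $O(N^{C_0c})$ for an absolute constant $C_0$, which does not depend on $k$. This contradicts the choice of $k$. ∎

The two experiments compared in this proof have the same design and the same variance. The theorem therefore holds even if both are public and only the responses are protected.

Normalizing responses to $[0,1]$, as in [2], does not help either. All the means used are at most $2P^4$ in absolute value. The map $y\mapsto\frac12+y/n_0$ preserves both resilience and the null hypothesis, and it puts every response in $[0,1]$ with probability tending to 1.

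### D. Randomly Sampled Rows

A *population* consists of a distribution on finitely many cells, together with cell means from the full model and a variance. Call it *$(\epsilon,n_*)$-resilient* if $n_*$ independently drawn cells form an $\epsilon$-resilient experiment with probability at least 0.99.

On such a population, the proof of Theorem 5 shows that Algorithm 1 has power at least 0.98 with $n_*$ rows. Algorithm 2 has power at least 0.98 with $\lceil50/\epsilon\rceil n_*$ rows. The second sample size cannot be improved by more than a logarithmic factor in polynomial time.

**Theorem 10.** *Suppose Assumption 1 holds. For every $c\ge1$ there is a $\kappa'>0$ with the following property. Let $\mathcal A$ take $\epsilon$ and $D$ as input and run in time $O((n+1/\epsilon)^c)$. Suppose it is $(\epsilon,\epsilon)$-differentially private and rejects with probability at most 0.05 on samples from every null population. Then, for arbitrarily small $\epsilon$, there are an $n_*$ and an $(\epsilon,n_*)$-resilient population on which $\mathcal A$ has power below 0.2 at every sample size $n$ with*
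$$n_*\le n\le\frac{\kappa'\,n_*}{\epsilon\ln(1/\epsilon)} .$$

*Proof.* Choose $k$ and $\kappa$ as above, and put $\kappa'=\kappa/(60k)$. Given $G$, let the population be that of a uniformly chosen row of $E_G$. Take
$$\epsilon=10/T,\qquad n_*=n_0\lceil\ln(100n_0)\rceil\le P^{11}.$$
A sample of size $n_*$ includes every row of $E_G$ with probability at least $1-n_0e^{-n_*/n_0}\ge0.99$. If $G$ has no $k$-clique, Theorems 8 and 9 therefore show that the population is $(\epsilon,n_*)$-resilient with probability at least 0.99.

Since $n_0\le T^{50k}$, we have $n_*\le60k\,n_0\ln(1/\epsilon)$ for large $N$. So every $n$ in the stated range satisfies $n\le\kappa n_0/\epsilon\le N^{51}$.

If $G$ has a $k$-clique, couple the sample with one from the null population given by Theorem 9(1). The expected number of differing rows is $3Kn/n_0$. As in Theorem 7, the power is at most $0.05+6\epsilon Kn/n_0\le0.1$.

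Suppose the conclusion failed for all sufficiently small $\epsilon$. Then estimating the power at every $n$ in the range would decide $k$-clique in time $O(N^{C_0c})$, as in Section IV-C. This contradicts the choice of $k$. ∎

## V. Conclusion and Future Work

Under Assumption 1, the worst-case cost of fast private ANOVA with three blocking factors is a factor of order $1/\epsilon$ in replicates. The same is true of the three-way test of additivity. Splitting the data attains this order. The cost is computational, since a slower private test succeeds on the same experiments with no extra data.

The result has three limits. The constant $\kappa$ is very small, so it says nothing numerical about values such as $\epsilon=1$. The hard designs are severely unbalanced and have many levels, so it does not rule out good tests for balanced designs. The construction also uses three additive factors, and we make no claim about fewer.

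A fast, valid test that substantially improves on splitting can thus guarantee that improvement only for a restricted class of resilient experiments. Finding broad, easily checked conditions on the design that allow such a guarantee is a natural next step. It would also be useful to know the true dependence of $\kappa$ on $c$, and whether the logarithm in Theorem 10 is needed.
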